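\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\col}{\mathrm{col}}
\newcommand{\req}{\mathrm{req}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pick}{\mathit{pick}}
\newcommand{\kll}{\mathit{kill}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\up}{\mathit{up}}
\newcommand{\dia}[1]{\langle #1\rangle}

\title{A One-pass Tableau Procedure for the Modal $\mu$-Calculus\\ with Ancestor-Loop Models of Optimal Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a tableau procedure for satisfiability in the full modal $\mu$-calculus which decides at each looping leaf, from that branch alone, whether the loop is good or bad. For a satisfiable formula of length $n$ with priorities in $\{0,\dots,k\}$, where $1\le k\le n$, it returns a model which is a tree with ancestor loops. The tree has depth $2^{O(nk+n\log n)}$, and each subtree loops to $2^{O(n\log n)}$ ancestors. For models of this shape, both exponents are optimal in the worst case up to constant factors, and the worst-case size is $2^{2^{\Theta(nk+n\log n)}}$. With unrestricted alternation the optimal depth is therefore $2^{\Theta(n^2)}$, where the known upper bound was $2^{O(n^2\log n)}$. The procedure rests on a stopping rule which is correct for all finite Muller and Streett games. The rule gives the winner of a Streett game with $p$ pairs a strategy of the same shape in which no vertex occurs more than $2^{p-1}$ times on a branch, although $p!$ memory states may be needed. The number $2^{p-1}$ cannot be lowered.
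\end{abstract}

\section{Introduction}

The modal $\mu$-calculus~\cite{kozen} extends modal logic with least and greatest fix-points. It contains propositional dynamic logic (PDL) and computation tree logic, and its satisfiability problem is EXPTIME-complete~\cite{ej88}. A tableau for a fix-point logic must close its branches with loops. It must also tell the good loops from the bad ones, which postpone a least fix-point forever. We ask how early this can be done.

The standard procedures build a graph whose nodes carry states of a deterministic automaton, and solve a game on it~\cite{se89,nw96,fl13,hs24}. For length $n$ and alternation depth $k$ they give models with $2^{O(nk\log n)}$ worlds~\cite{hs24}. They rely on edges between different branches, so the graph has to be stored.

One-pass procedures allow loops to ancestors only, and so can forget a branch after exploring it. Schwendimann~\cite{schwendimann} gave such a procedure for linear temporal logic. Abate, Gor\'e and Widmann~\cite{agw} gave one for PDL, with exponentially long branches and doubly exponential running time. It judges loops during backtracking, by merging information from several branches. They left two problems: to judge each loop at its leaf without pre-computing automata, and to cope with the dependence of a node on its ancestors when caching. Gor\'e and Widmann~\cite{gw09} later reached EXPTIME for PDL by admitting cross-branch edges again.

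Loops can be judged at the leaf if the nodes carry enough annotation. Focus games do this for temporal logics~\cite{ls01}, and the systems of Jungteerapanich~\cite{jung} and Stirling~\cite{stirling} do it for the $\mu$-calculus. These methods stop at a repeated annotated node, and bound the depth by counting such nodes. For the $\mu$-calculus this gives $2^{O(n^2\log n)}$~\cite{stirling}. Counting meets a barrier in the underlying games. If the annotation determines a winning strategy in a Streett game with $p$ pairs, then it may need $p!$ values per vertex~\cite{djw,horn}.

Other methods tolerate repetitions. Reynolds~\cite{reynolds} prunes a branch for linear temporal logic when a second loop fulfils nothing that the first did not. McNaughton~\cite{mcnaughton} stops a Muller game when some set of vertices has been traversed often enough in a row. Fearnley and Zimmermann~\cite{fz} show that three traversals suffice, which takes at most $3^N$ moves on $N$ vertices. These scoring rules name the winner, but do not identify the last position with an earlier one. First-cycle games~\cite{ar17} do so, but the first cycle need not reveal the winner of a Muller or Streett game.

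Our stopping rule combines these ideas, and we determine exactly what judging loops at the leaf costs when the loops are to form a model. The results are as follows.
\begin{description}
\item[\rm One-pass nature:] our procedure is sound, complete and terminating for all formulae, guarded or not. Each leaf is judged from its own branch. Only the value ``open'' or ``closed'' is passed upwards, and the histories are computed as the branch grows.
\item[\rm Generality:] the stopping rule is correct for every finite Muller or Streett game. With $N$ vertices and $d$ colours or pairs, it stops within $N2^{d-1}$ moves and turns the winner's strategy into a tree with ancestor loops.
\item[\rm Repetitions:] in Streett games with $p$ pairs, such trees need exactly $2^{p-1}$ occurrences of a vertex on a branch in the worst case. So the factorial barrier does not apply to depth.
\item[\rm Depth:] the worst-case depth of ancestor-loop models is $2^{\Theta(nk+n\log n)}$ for priorities $0,\dots,k$ with $1\le k\le n$.
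\item[\rm Context:] the worst-case number of ancestors to which a subtree of such a model must loop is $2^{\Theta(n\log n)}$, for every such $k$.
\item[\rm Complexity:] the worst-case size of such models is $2^{2^{\Theta(nk+n\log n)}}$. Our procedure meets all three bounds at once, and its running time is of the same doubly exponential form.
\end{description}
The lower bounds concern the models themselves, so they bind every method which outputs a model of this shape. They do not concern refutations, or tableaux which have to be unwound further to give a model. Nor do we improve on the running time of the graph-based procedures.

\section{Syntax, Semantics and Trees with Ancestor Loops}

\begin{definition}
For atoms $q$, atomic programs $a$ and variables $X$, \emph{formulae} are given by
\[
\varphi ::= \top \mid \bot \mid q \mid \lnot q \mid X \mid \varphi\land\varphi \mid \varphi\lor\varphi \mid \dia a\varphi \mid [a]\varphi \mid \mu X.\varphi \mid \nu X.\varphi .
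\]
Input formulae have no free variables. The \emph{length} of $\varphi$ is the number of nodes in its syntax tree. The \emph{graph} of $\varphi$ is this tree with an extra edge from each variable occurrence to its binder.

A \emph{priority assignment} gives odd numbers to $\mu$-binders, even numbers to $\nu$-binders, and $0$ to all other nodes. If the variable of one binder occurs free in the subformula at another, then the priority of the first must be at least that of the second. A formula has \emph{index} $k$ if it has an assignment with values in $\{0,\dots,k\}$.
\end{definition}
A formula of alternation depth $k$ has index $k$, and every formula of length $n$ has index $n$.

Formulae are interpreted in Kripke models $M=(W,(R_a)_a,V)$. The \emph{evaluation game} is played on pairs of a world and a node of the graph. Verifier moves at $\lor$ and $\dia a$, and Falsifier at $\land$ and $[a]$. A move at a modal node follows an $R_a$-edge, and all other moves keep the world. A player who cannot move loses. At a literal or constant, Verifier wins iff it is true. She wins an infinite play iff the highest priority seen infinitely often is even. We use the following standard fact~\cite{ej91,bw18}: $M,w\Vdash\varphi$ iff Verifier wins from $w$ and the root of $\varphi$, and one positional strategy wins from all her winning positions.

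\begin{definition}
A \emph{tree with ancestor loops} is a finite rooted tree with additional \emph{back edges}, each leading from a node to one of its ancestors. Here a node counts as its own ancestor. The \emph{size} is the number of nodes, and the \emph{depth} is the largest number of nodes on a branch. The \emph{feedback}~\cite{bg05} is the maximum, over all nodes $x$, of the number of ancestors of $x$ which are targets of back edges starting in the subtree of $x$. An \emph{ancestor-loop model} of $\varphi$ is a model whose edges form such a tree and whose root satisfies $\varphi$.
\end{definition}

\begin{definition}
A \emph{game} is a finite directed multigraph with an initial vertex, in which each vertex belongs to Eve or to Adam. A player who cannot move loses. Each edge carries a subset of a set $C$ of $d\ge1$ \emph{colours}, and $\col(E)$ is the set of colours on the edges in $E$. Eve wins an infinite play iff the set of edges used infinitely often is \emph{good}. Sets which are not good are \emph{bad}.
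\begin{itemize}
\item In a \emph{Muller game}, $E$ is good iff $\col(E)$ belongs to a given family of subsets of $C$.
\item In a \emph{Streett game}, the colours are called \emph{pairs}, and an edge \emph{answers} its colours. Each edge also \emph{requests} a subset of $C$. The set $E$ is good iff the set $\req(E)$ of its requests is contained in $\col(E)$.
\end{itemize}
A \emph{tree strategy} for a player is a tree with ancestor loops whose nodes and edges are labelled consistently with vertices and edges of the game, starting from the initial vertex. It has one outgoing edge at each node of that player, and one for each possible move at each node of the opponent. All its infinite paths must be won by that player.
\end{definition}

\section{An Overview of the Algorithm}

Satisfiability is a game in which Eve resolves the disjunctions at a world and Adam selects a diamond. Eve loses an infinite play if some formula in it postpones a least fix-point forever. We attach a history to each position so that this becomes a Streett condition with $O(nk)$ pairs. There are only $2^{O(n\log n)}$ histories. They do not tell Eve how to play, so a branch cannot simply be cut at its first repeated node.

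Instead we wait for a loop which shows exactly the colours of the stretch just before it. For a play with vertices $v_0,v_1,\dots$, let $[s,t)$ be the set of edges used between positions $s$ and $t$.

\begin{definition}
A set of colours is \emph{recent} at position $s$ if it is $C$, or is $\col[r,s)$ for some $0\le r\le s$. The \emph{stopped game} ends a play at the first position $t$ for which there is an $s<t$ such that
\[
v_s=v_t\qquad\text{and}\qquad \col[s,t)\text{ is recent at }s .
\]
The least such $s$ is the \emph{target}. Eve wins the stopped play iff $[s,t)$ is good.
\end{definition}

The sets recent at a position form a chain of at most $d+1$ sets, including $\emptyset$. This chain is essentially the latest appearance record of Gurevich and Harrington~\cite{gh82}. We do not require it to repeat, which is how we avoid the factorial.

The danger in closing loops is that a path may combine several of them, and the combination may have a different winner. The rule prevents this: whichever loops a path combines, one of them already shows all the colours that the path sees infinitely often.

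\begin{theorem}\label{thm:stop}
Consider a Muller or Streett game with $N$ vertices and $d$ colours.
\begin{enumerate}
\item In a play of the stopped game, no vertex occurs more than $2^{d-1}$ times before the last position.
\item The game and the stopped game have the same winner. Any winning strategy in the stopped game becomes a tree strategy when the last edge of each stopped play is redirected to its target.
\item This tree strategy has depth at most $N2^{d-1}$ and feedback at most $N(d+1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:exact}
For every $p\ge2$, Eve wins a Streett game with $p$ pairs and at most $p^2$ vertices in which each of her tree strategies has a branch with at least $2^{p-1}$ occurrences of one vertex.
\end{theorem}

Our tableau is the tree of plays of the stopped satisfiability game, searched depth-first. All proofs are in the appendix.

\section{A One-pass Tableau Algorithm for the $\mu$-Calculus}

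Fix a formula $\varphi$ of length $n$ with priorities in $\{0,\dots,k\}$, where $1\le k\le n$. The letter $\Gamma$ ranges over sets of nodes of its graph, and $\Gamma_0$ contains just the root.

\begin{definition}
A \emph{choice} $c$ gives a truth value to each atom of $\varphi$ and selects one child of each disjunction. Its \emph{local edges} are the edges of the graph, except those leaving modal nodes and those leading from a disjunction to its unselected child. Let $\sat(\Gamma,c)$ be the set of nodes reachable from $\Gamma$ along local edges. The choice is \emph{legal} for $\Gamma$ if $\sat(\Gamma,c)$ contains no $\bot$, no false literal, and no cycle of local edges whose highest priority is odd.
\end{definition}

The last condition deals with unguarded variables, which cause the ``at a world'' cycles of~\cite{agw}.

\begin{definition}
A \emph{step} from $\Gamma$ consists of a legal choice $c$ and a diamond node $\delta\in\sat(\Gamma,c)$, say with program $a$. It has a \emph{link} $(u,e,v)$ whenever some local path with highest priority $e$ leads from $u\in\Gamma$ to $\delta$ or to an $[a]$-node, and $v$ is the child of that modal node. The step leads to the set $\Gamma'$ of all such $v$.

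A \emph{trace} through a sequence of steps from $\Gamma_0$ is a sequence of consecutive links, one from each step. An infinite trace is \emph{bad} if the highest priority which occurs infinitely often on it is odd.
\end{definition}

Histories detect bad traces. They are states of a deterministic automaton in the tradition of Safra~\cite{safra} and Muller and Schupp~\cite{ms95}. That $2^{O(n\log n)}$ states suffice for parity automata is due to Cai and Zhang~\cite{cz12}. We give our own version, since we need priorities on links and a bound on the number of pairs. Suppose that $t$ steps have led through $\Gamma_0,\dots,\Gamma_t$. The history has two parts.

\paragraph{Keeping one trace per node.}
For a trace with priorities $e_1,\dots,e_t$, let $T_j$ be the set of those $i$ such that $e_i=j$ and no later priority exceeds $j$. Its \emph{score} is the vector $(s_k,\dots,s_0)$ with
\[
s_j=\sum_{i\in T_j}2^{-i}\quad(j\text{ odd}),\qquad\qquad s_j=-\max(T_j\cup\{0\})\quad(j\text{ even}).
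\]
Scores are ordered lexicographically. Each node of $\Gamma_t$ has one \emph{kept trace} ending in it. For $v\in\Gamma_{t+1}$, we extend the kept traces by the links into $v$ and keep an extension of greatest score. Ties are broken by a fixed order on links.

Scores are not stored. The first part of the history only lists $\Gamma_t$ in order of score. For each two neighbours in the list it gives the highest component in which their scores differ, or $-1$ if there is none.

\paragraph{Compressing the kept traces.}
The kept traces ending in $\Gamma_t$ form a tree $K_t$ with at most $n$ leaves. Give each vertex of $K_t$ the priority of its incoming link, and the root priority $0$. Divide $K_t$ into \emph{segments}, which are the maximal downward paths on which every vertex but the last has exactly one child. There are fewer than $2n$ segments.

The second part of the history is the tree of segments. Each segment has a distinct \emph{name} in $\{1,\dots,3n\}$ and records its highest priority. Each leaf segment also records its end in $\Gamma_t$. Initially there is one segment, named $1$. A step updates this tree as follows.
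\begin{enumerate}
\item Attach each node of $\Gamma_{t+1}$ as a new segment, according to its kept trace. Use the least unused names.
\item Remove the segments from which no new segment descends.
\item Merge each maximal chain of segments in which every member but the last has a single child. The top member absorbs the others and keeps its name. If it absorbs any, that name \emph{emits} the highest priority recorded in the absorbed members.
\end{enumerate}
The names of removed and absorbed segments are \emph{released}. There is one \emph{pair} $(x,j)$ for each name $x$ and each odd $j\le k$. A step \emph{requests} $(x,j)$ if $x$ emits $j$. It \emph{answers} $(x,j)$ if $x$ emits a higher priority or is released.

\begin{lemma}\label{lem:hist}
There are $2^{O(n\log n)}$ histories and $3n\lceil k/2\rceil$ pairs. The new history, the requests and the answers are computable in polynomial time from the old history and the step. An infinite sequence of steps has no bad trace iff every pair requested infinitely often is answered infinitely often.
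\end{lemma}

\subsection{The Rules}

A tableau has \emph{core-nodes} $(\Gamma::H)$, where $H$ is a history, and \emph{states} $(\Gamma::H::c)$. Its root consists of $\Gamma_0$ and the initial history. The edge from a state to a core-node carries the requests and answers of its step, and the other edges carry none. Every node is either \emph{open} or \emph{closed}.

\paragraph{Terminal Rule.}
This rule applies to a core-node $x$ if some proper ancestor $y$ has the same label, and the set of pairs answered between $y$ and $x$ is recent at $y$. Take the highest such $y$. Then $x$ is a leaf. It is open iff every pair requested between $y$ and $x$ is also answered between them.

\paragraph{Choice Rule.}
\[
\frac{(\Gamma::H)}{(\Gamma::H::c_1)\ \mid\ \cdots\ \mid\ (\Gamma::H::c_l)}
\]
This rule applies when the terminal rule does not. Here $c_1,\dots,c_l$ are all the legal choices for $\Gamma$. The parent is open iff some child is open.

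\paragraph{Modal Rule.}
\[
\frac{(\Gamma::H::c)}{(\Gamma'_1::H_1)\ \mid\ \cdots\ \mid\ (\Gamma'_l::H_l)}
\]
There is one child for each diamond node of $\sat(\Gamma,c)$, holding the set and history produced by that step. The parent is open iff all children are open.

\subsection{Termination, Soundness, Completeness, and Optimality}

Let $T$ be the fully expanded tableau for $\varphi$.

\begin{theorem}\label{thm:term}
$T$ is finite and has depth $2^{O(nk+n\log n)}$. Depth-first search evaluates it in space $2^{O(nk+n\log n)}$ and time $2^{2^{O(nk+n\log n)}}$.
\end{theorem}

\begin{theorem}\label{thm:sound}
If the root of $T$ is open, then $T$ yields an ancestor-loop model of $\varphi$ with depth $2^{O(nk+n\log n)}$, feedback $2^{O(n\log n)}$ and size $2^{2^{O(nk+n\log n)}}$.
\end{theorem}

\begin{theorem}\label{thm:compl}
If the root of $T$ is closed, then $\varphi$ is unsatisfiable.
\end{theorem}

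\begin{theorem}\label{thm:opt}
There is an $\varepsilon>0$ such that, for all sufficiently large $n$ and all $1\le k\le n$, there are satisfiable formulae $\varphi_1,\varphi_2$ of length at most $n$ and index $k$ with these properties.
\begin{enumerate}
\item Every ancestor-loop model of $\varphi_1$ has feedback at least $2^{\varepsilon n\log n}$.
\item Every ancestor-loop model of $\varphi_2$ has depth at least $2^{\varepsilon(nk+n\log n)}$ and size at least $2^{2^{\varepsilon(nk+n\log n)}}$.
\end{enumerate}
Both formulae are guarded and use one atomic program.
\end{theorem}

\subsection{Fully Worked Examples}

Our first example is $\mu X.\dia aX$, whose binder has priority $1$. The tableau has a single branch, with core-nodes $x_0,x_1,x_2$. The nodes $x_1$ and $x_2$ both contain just the occurrence of $X$, and have the same history: one segment, named $1$, with priority $1$. In each step a new segment named $2$ is created and absorbed. So each step requests $(1,1)$ and answers only $(2,1)$. The answers between $x_1$ and $x_2$ equal those between $x_0$ and $x_1$, and the terminal rule applies to $x_2$. The request $(1,1)$ is unanswered, so the root is closed. For $\nu X.\dia aX$, with priority $0$, nothing is requested. The root is open, and the model is a path of two worlds with a loop on the second.

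Our second example is the \emph{offer game}, which proves Theorem~\ref{thm:exact}. In each round Adam moves from a central vertex to a two-element subset of $\{1,\dots,p\}$. Eve then returns to the centre by an edge which answers one of the two elements and requests the other. For $p=3$ a play may start as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
round & 1 & 2 & 3\\ \hline
offer & $\{1,2\}$ & $\{2,3\}$ & $\{1,2\}$\\ \hline
answered & 1 & 2 & 1\\ \hline
requested & 2 & 3 & 2\\ \hline
\end{tabular}
\end{center}
Rounds 1 and 3, taken alone, leave $2$ unanswered. Every interval containing round~2 leaves $3$ unanswered. So no tree strategy for Eve can have closed a loop yet, although the centre has occurred four times.

One more round suffices. If Adam offers $3$, Eve answers it, and the four rounds form a good loop with all colours. If he offers $\{1,2\}$, Eve answers $2$. Rounds 3 and 4 then show the same colours as rounds 1 and 2, and they form a good loop. Had she answered $1$, round~4 would have repeated the colours of round~3, and the rule would have declared that loop bad.

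\section{Conclusion and Further Work}

Loops can be judged at the leaf for the whole $\mu$-calculus, and we have determined the depth, feedback and size of the resulting models up to constant factors in the exponents. The three grow differently. In particular, alternation beyond index $1$ lengthens the branches without changing the $2^{\Theta(n\log n)}$ bound on the context of a subtree.

Two questions remain. First, the memory needed for a Muller condition can be read off its Zielonka tree~\cite{djw}. We would like a similar formula for the number of repetitions on a branch, which Theorems~\ref{thm:stop} and~\ref{thm:exact} determine for Streett conditions. Second, Theorem~\ref{thm:stop} does not depend on the logic, so it applies to any tableau which can be presented as a finite Muller or Streett game. We have not tested it in an implementation.

\appendix
\section{Appendix: Termination, Soundness, Completeness and Optimality}

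We use three facts about trees with ancestor loops. The only edge which enters the subtree of $y$ from outside is the tree edge into $y$. An edge which leaves that subtree is a back edge to a proper ancestor of $y$. A path from the root which repeats no node uses tree edges only.

\subsection*{The Stopping Rule}

\begin{proof}[Proof of Theorem~\ref{thm:stop}]
\textbf{Part 1.}
Suppose a vertex occurs at positions $t_0<\dots<t_L$, and the play has not been stopped at or before $t_L$. Put $A_i=\col[t_{i-1},t_i)$. We claim that a block of consecutive sets $A_i$ whose union has at most $j$ elements has at most $2^j-1$ members.

For $j=0$ this holds because $\emptyset$ is always recent, so no $A_i$ is empty. Now let the union $U$ of a block have $j\ge1$ elements, and take the shortest initial part of the block with union $U$. Without its last member, this part has a smaller union. The rest of the block also has a smaller union: $U$ is recent where the rest begins, so otherwise the play would have stopped. Hence the block has at most $2(2^{j-1}-1)+1=2^j-1$ members.

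Since $C$ is always recent, the union of all the $A_i$ is not $C$. Thus $L\le2^{d-1}-1$.

\medskip\noindent\textbf{Part 2.}
The stopped game is finite, so some player has a winning strategy in it. Let $S$ be the tree of plays following that strategy, with the last edge of each stopped play redirected to its target. The \emph{loop} $L_b$ of a back edge $b$ consists of $b$ and the tree path from its target to its source. All loops of $S$ are good if the player is Eve, and all are bad if it is Adam.

Take an infinite path in $S$, and let $I$ be the set of edges which it uses infinitely often. By Lemma~\ref{lem:loops} below, $I$ is a union of loops, one of which, $L_b$, has $\col(L_b)=\col(I)$. In a Muller game, $I$ is therefore good iff $L_b$ is. In a Streett game, a union of good sets is good. If instead $L_b$ is bad, then it has a request outside $\col(L_b)=\col(I)$, so $I$ is bad. In every case the player wins the path. So $S$ is a tree strategy, and the player wins the original game.

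\medskip\noindent\textbf{Part 3.}
The depth bound follows from Part~1. For the feedback, fix a node $x$. Consider a back edge $b$ from the subtree of $x$ to an ancestor $u$ of $x$, and let $F=\col(L_b)$. The set $F$ is recent at $u$, and all colours between $u$ and $x$ lie in $F$. So $F$ is recent at $x$, which leaves at most $d+1$ possibilities for it.

Suppose two such back edges $b,b'$ have the same $F$, and their targets $u,u'$ carry the same vertex, with $u$ strictly above $u'$. The colours between $u$ and $u'$ lie in $F$. So the play ending with $b'$ shows exactly the colours $F$ from $u$ onwards, and $F$ is recent at $u$. This contradicts the choice of $u'$ as the least possible target. Hence the vertex and the set $F$ determine the target, and there are at most $N(d+1)$ targets.
\end{proof}

\begin{lemma}\label{lem:loops}
The set $I$ is the union of the loops $L_b$ of the back edges $b\in I$. One of these loops has $\col(L_b)=\col(I)$.
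\end{lemma}
\begin{proof}
Let $u$ be a node of least depth which is visited infinitely often. From some time on, the path stays in the subtree of $u$.

Let $b\in I$ be a back edge. To get from its target to its source, the path must use every tree edge between them. So $L_b\subseteq I$. Conversely, let the tree edge into $y$ belong to $I$. Then $y$ is strictly below $u$, so the path leaves the subtree of $y$ infinitely often. It does so infinitely often by one back edge $b$, and $L_b$ contains the edge into $y$. This proves the first claim.

Write $F_b=\col(L_b)$, and let $\mathcal R$ be the chain of sets recent at $u$. Some back edge $b\in I$ has target $u$, and then $F_b\in\mathcal R$. Let $F$ be the largest member of $\mathcal R$ of the form $F_b$ with $b\in I$. We show that $F_b\subseteq F$ for all back edges $b\in I$, by induction on the depth of the target $v$ of $b$.

The tree edges between $u$ and $v$ belong to $I$. Each of them lies on the loop of a back edge in $I$ whose target is strictly above $v$. By induction, their colours lie in $F$. Now $F_b$ is recent at $v$. So either $F_b\subseteq F$, or $F_b=R\cup D$ with $R\in\mathcal R$ and $D\subseteq F$. If $R\subseteq F$ we are done. Otherwise $R\supseteq F$, because $\mathcal R$ is a chain. Then $F_b=R\in\mathcal R$, and $F_b\subseteq F$ by the choice of $F$.

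Thus $\col(I)=F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We use the offer game, which has $1+\binom p2$ vertices. Eve wins by always answering the offered element which has gone unanswered for longest. Indeed, let $J$ be the set of elements answered infinitely often. Eventually only members of $J$ are answered, and each has been answered more recently than every non-member. From then on no non-member is offered, since Eve would then answer a non-member. So only members of $J$ are requested.

Adam uses the following procedure $P(S)$, for a non-empty $S\subseteq\{1,\dots,p\}$. He starts with $F=\emptyset$. While $S\setminus F$ has at least two elements, he offers two of them, adds the answered one to $F$, and runs $P(F)$. The number of rounds depends only on $j=|S|$, and satisfies
\[
\ell(j)=\sum_{i=1}^{j-1}\bigl(1+\ell(i)\bigr),\qquad\text{so}\qquad \ell(j)=2^{j-1}-1 .
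\]

Every non-empty interval of rounds of $P(S)$ is bad. If the interval lies within a recursive call, this holds by induction. Otherwise consider the last offer in it which is not part of a recursive call. The element requested in that round is outside the updated set $F$. All answers up to the next such offer lie in that set, so the request is unanswered in the interval.

Now follow $P(\{1,\dots,p\})$ in a tree strategy for Eve. If a node repeated, the cycle would contain Eve's moves from a non-empty interval of rounds, and Adam could win by repeating it forever. So the path uses tree edges only. It visits the centre $\ell(p)+1=2^{p-1}$ times.
\end{proof}

\subsection*{Histories}

\begin{proof}[Proof of Lemma~\ref{lem:hist}]
A history consists of $O(n)$ numbers of size $O(n)$, which gives the count.

\medskip\noindent\textbf{Updating.}
Let $s^e$ be the result of extending a score $s$ at time $t+1$ by a link of priority $e$. Components above $e$ are unchanged, and those below $e$ become $0$. Component $e$ increases by $2^{-t-1}$ if $e$ is odd, and becomes $-(t+1)$ if $e$ is even.

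For any two nodes of $\Gamma_t$, with scores $s$ and $z$, the history gives the order of $s$ and $z$. It also gives the highest component $h$ in which they differ, as the maximum of the entries between them in the list. We compare $s^e$ with $z^f$, assuming $e\ge f$.
\begin{itemize}
\item If $h>e$, or if $h=e=f$ is odd, then the order and $h$ are unchanged.
\item In the remaining cases with $e=f$, the new scores are equal.
\item If $e>f$ and $h\le e$, then the new scores first differ in component $e$. For even $e$ we have $s^e<z^f$. For odd $e$ we have $s^e>z^f$ iff $s_e\ge z_e$, because $s_e$ and $z_e$ are multiples of $2^{-t}$. The history tells us whether $s_e\ge z_e$.
\end{itemize}
So the kept links and the first part of the new history can be computed. The update of the second part needs only the kept links. It produces the segments of $K_{t+1}$, since a surviving segment never splits.

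\medskip\noindent\textbf{Kept traces suffice.}
Call an infinite trace \emph{kept} if all its finite prefixes are kept. Suppose some trace $\rho$ is bad, with highest recurring priority $e$. We find a kept bad trace.

Let $s(t)$ be the score of the kept trace to the node of $\rho$ at time $t$. If the next link of $\rho$ has priority $f$, then $s(t+1)\ge s(t)^f$. So the vector $(s_k(t),\dots,s_e(t))$ is eventually non-decreasing, and it increases infinitely often. Let $j\ge e$ be the highest component which is not eventually constant. Then $s_j(t)$ is eventually non-decreasing and increases infinitely often. A non-positive integer cannot do this, so $j$ is odd.

The components above $j$ determine the last time at which a trace has a priority above $j$. Hence there is a $t_1$ such that, for all large $t$, the kept trace with score $s(t)$ has no such priority after $t_1$.

Since $s_j(t)$ is eventually non-decreasing, each of its binary digits is eventually constant. Let $B$ be the set of places where the digit is eventually $1$. Then $B$ is infinite. For suppose $B\subseteq\{1,\dots,i\}$. After the first $i$ digits have settled, an increase produces a $1$ at some place $i'>i$. All later values have a $1$ at one of the places $i+1,\dots,i'$, so one of these places is in $B$, a contradiction.

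By K\"onig's lemma there is an infinite trace each of whose prefixes is a prefix of infinitely many of these kept traces. It is kept, it has no priority above $j$ after $t_1$, and it has priority $j$ at every time in $B$. So it is bad.

\medskip\noindent\textbf{Pairs detect kept bad traces.}
Suppose $(x,j)$ is requested infinitely often and answered finitely often. From some time on, $x$ stays with one segment, which grows into an infinite kept trace. The pieces which it absorbs partition a tail of that trace. So the highest recurring priority on the trace is the highest that $x$ emits infinitely often, namely $j$.

Conversely, let $\beta$ be a kept bad trace with highest recurring priority $j$. There are at most $n$ infinite kept traces. So we can pick a vertex $y$ on $\beta$ such that no other infinite kept trace passes through $y$. The segment containing $y$ is never removed. It changes its name only when it is absorbed, which moves its top vertex upwards. Hence its name is eventually a fixed $x$, which is no longer released.

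Below $y$ this segment follows $\beta$. By K\"onig's lemma, every side branch leaving $\beta$ at or below $y$ eventually disappears from $K_t$. So the segment grows along all of $\beta$, and $j$ is the highest priority that $x$ emits infinitely often. Thus $(x,j)$ is requested infinitely often and answered finitely often.
\end{proof}

\subsection*{Termination, Soundness and Completeness}

Let $G$ be the Streett game whose vertices are the labels of core-nodes, owned by Eve, and of states, owned by Adam. Its edges are given by the choice rule and the modal rule. It is a variant of the satisfiability game of~\cite{nw96}. By Lemma~\ref{lem:hist} it has $N=2^{O(n\log n)}$ vertices and $p=O(nk)$ pairs, and Eve wins an infinite play iff it has no bad trace.

The stopped game of $G$ never stops at a state. Edges into states have no colours, so it would already have stopped at the preceding core-node. Hence $T$ is the tree of plays of the stopped game, and its root is open iff Eve wins that game.

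\begin{proof}[Proof of Theorem~\ref{thm:term}]
By Theorem~\ref{thm:stop}, a branch has at most $N2^{p-1}+1=2^{O(nk+n\log n)}$ nodes. Each node has at most $2^n$ children. Depth-first search stores one branch, and the work at a node is polynomial in $2^n$ and the length of the branch.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Theorem~\ref{thm:stop} gives Eve a tree strategy in $G$ whose back edges lead to core-nodes. Merge each core-node with its chosen state to form a world, and take the valuation from the choice. Put the edge for an $\dia a$-node into $R_a$. The result is a tree with ancestor loops of depth at most $N2^{p-1}$ and feedback at most $N(p+1)$. Each world has at most $n$ outgoing edges, which gives the bound on size.

In the evaluation game, Verifier resolves disjunctions by the choice at the current world. At a diamond she takes the edge created for it. Every $R_a$-edge comes from a step with program $a$, so Falsifier's modal moves also follow links. At a world $(\Gamma::H::c)$ the play therefore stays in $\sat(\Gamma,c)$.

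By legality, Verifier wins every finite play, and every infinite play which eventually makes no modal moves. Any other play determines a trace through an infinite path of the tree strategy, with the same highest recurring priority. That trace is not bad, so she wins again. Thus the root satisfies $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compl}]
Suppose $M,w_0\Vdash\varphi$, and fix a positional strategy for Verifier which wins from all her winning positions. Eve plays $G$ while maintaining a world $w$, initially $w_0$, such that $(w,u)$ is winning for all $u$ in the current set $\Gamma$.

Her choice takes the valuation of $w$ and Verifier's selections at $w$. Local paths from $\Gamma$ are plays following Verifier's strategy, so the choice is legal. When Adam selects a diamond, Eve moves $w$ to the successor which Verifier selects for it. This preserves the invariant. Every infinite trace comes from a play following Verifier's strategy, so it is not bad.

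Hence Eve wins $G$. By Theorem~\ref{thm:stop} she wins the stopped game, and the root is open.
\end{proof}

\subsection*{Optimality}

We first show that a formula of length $O(m)$ can manipulate $m$ traces, each with all $k$ priorities available. We then describe two games in these terms.

Let $1\le k\le m$ and $m\ge2$. There are $m$ \emph{threads}, numbered $0,\dots,m-1$. For threads $x,y$ and $0\le e\le k$, there are two \emph{instructions}, each denoting a set of links:
\begin{itemize}
\item $y\Leftarrow_e x$ has the link $(x,e,y)$, and the links $(z,0,z)$ for all $z$;
\item $y:=_e x$ has the link $(x,e,y)$, and the links $(z,0,z)$ for all $z\ne y$.
\end{itemize}
Traces through a sequence of instructions may start at any time and on any thread. The instruction $0\Leftarrow_0 0$ is \emph{idle}.

A \emph{controller} is a deterministic machine with a state of $O(\log m)$ bits. In each \emph{round} it issues an instruction determined by its state, reads a bit from Adam and then a bit from Eve, and changes state. The instruction and the next state must be computed by circuits of size $(\log m)^{O(1)}$. Eve wins a play iff its instructions have no bad trace.

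\begin{lemma}\label{lem:enc}
For each controller there is a guarded formula of length $O(m)$ and index $k$, over one program, which is satisfiable if Eve has a winning strategy. Each of its models has the following properties, for worlds and paths reached from the world satisfying it.
\begin{enumerate}
\item Each world determines a controller state and a clock value in $\{0,\dots,3m-1\}$. Paths spell plays, with $3m$ worlds per round.
\item Every infinite path spells a play which Eve wins.
\item Each world has a successor satisfying the atom $r$ and one satisfying $\lnot r$. The controller reads $r$ only at clock value $3m-1$, where it is Adam's bit.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Box$ and $\Diamond$ for the modalities of the single program. We use atoms $s_i$ for the state and clock, atoms $s_i'$ for their next values, and atoms $r$ and $b$ for the bits of Adam and Eve. There are also four signals. If the current instruction has parameters $x,y,e$, put $\tau=2m+y-e$, so that $m\le\tau\le\tau+e<3m$. At clock value $t$:
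\begin{center}
\begin{tabular}{ll}
$\pick$ holds iff $t=x$, & $\kll$ holds iff $t=y$ and the instruction is $y:=_e x$,\\
$\wait$ holds iff $t<\tau$, & $\up$ holds iff $\tau\le t<\tau+e$.
\end{tabular}
\end{center}
With one further atom per gate, a propositional formula $\theta$ of length $(\log m)^{O(1)}$ says that the signals and the $s_i'$ have the right values. The state changes only at clock value $3m-1$, using $r$ and $b$. Let $\iota$ describe the initial state with clock value $0$.

Let $\sigma_j$ be $\mu$ for odd $j$ and $\nu$ for even $j$, and define
\begin{align*}
\Psi_0(Z)&=\nu X_0.\Bigl((\kll\lor\Box^mX_0)\land\bigl(\lnot\pick\lor\Box\,\Xi(Z)\bigr)\Bigr),\\
\Xi(Z)&=\nu Y.\Bigl((\lnot\wait\lor\Box Y)\land\bigl(\wait\lor((\up\lor X_0)\land(\lnot\up\lor Z))\bigr)\Bigr),\\
\Psi_j(Z)&=\sigma_jX_j.\Bigl((\lnot\up\lor Z)\land\bigl(\up\lor\Psi_{j-1}(\Box X_j)\bigr)\Bigr)\qquad(1\le j\le k).
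\end{align*}
The required formula is
\[
\iota\land\nu W.\Bigl(\Box W\land\theta\land\Diamond r\land\Diamond\lnot r\land\bigwedge_i\bigl((\lnot s_i'\lor\Box s_i)\land(s_i'\lor\Box\lnot s_i)\bigr)\land\Psi_k(\top)\Bigr).
\]
Each $\Psi_j$ uses its argument once, so the length is $O(m)$. The formula is guarded. Give $X_j$ priority $j$, and give $Y$ and $W$ priority $0$. Properties 1 and 3 are immediate.

Every disjunction in $\Psi_k(\top)$ has a literal on the left. Verifier wins by taking this literal if it is true, and must otherwise go right. So $\Psi_k(\top)$ holds at a world iff no such forced play from it has an odd highest recurring priority.

Consider a forced play at $X_0$ with clock value $z<m$. Unless $\kll$ holds, it can pass through clock values $z+m$ and $z+2m$, and reach $X_0$ at clock value $z$ of the next round. It sees only priority $0$ and has no other way to continue en route. This is the link $(z,0,z)$.

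If $z=x$, it can instead enter $Y$, where it stays until clock value $\tau$. If $e=0$, it then returns to $X_0$. If $e>0$, it visits $X_j$ at clock value $\tau+j$ for $j=1,\dots,e$. At $X_e$ the signal $\up$ is false, so it descends to $X_0$. In both cases it is at $X_0$ with clock value $2m+y$, and next reaches $X_0$ at clock value $y$ of the following round. This is the link $(x,e,y)$. There are no other ways to reach the next round.

A forced play starting at $\Psi_k(\top)$ either ends at once or descends to $X_0$. It descends whenever the clock value is below $m$, so a trace can start on any thread in any round. A play which descends at a later clock value reaches $X_0$ in the next round with a clock value below $m$. Thus $\Psi_k(\top)$ holds at all reachable worlds iff no path has a bad trace. This proves Property~2.

If Eve has a winning strategy, take the infinite binary tree of values of $r$. Set $b$ by her strategy and the other atoms by $\iota$ and $\theta$. This is a model.
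\end{proof}

In the next two games, numbers are announced bit by bit, and an invalid code is read as a fixed valid one. Meanwhile the controller issues idle instructions and ignores the other player's bits. Plays are divided into \emph{stages}, all with the same number of rounds. Both controllers need only a constant number of counters and registers. By Property~3, Adam can follow any of his strategies in a model. In every round he also has a \emph{free choice} between two successors, which the controller does not read.

The first game uses the familiar ruler sequence. Related counting arguments bound the delays in Streett games with costs~\cite{wz}.

\begin{lemma}\label{lem:switch}
Let $m$ be even, $2\le k\le m$ and $Q=\lfloor k/2\rfloor\, m/2$. Some satisfiable guarded formula of length $O(m)$ and index $k$ has only ancestor-loop models of depth at least $2^Q-1$ and size at least $2^{2^Q-1}$.
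\end{lemma}
\begin{proof}
A \emph{switch} is a pair $(i,l)$ with $0\le i<m/2$ and $1\le l\le\lfloor k/2\rfloor$. In each stage Adam names a switch $(i,l)$, and Eve replies with a bit $b$. The controller then issues
\[
(2i+b):=_{2l}(2i+b)\qquad\text{and}\qquad(2i+1-b):=_{2l-1}(2i+1-b).
\]
Its state consists of its position in the stage and the announcements made so far in that stage. Traces never change threads.

Eve wins by alternating her replies for each switch separately. If $l$ is the highest level at which $(i,l)$ is named infinitely often, then threads $2i$ and $2i+1$ both have highest recurring priority $2l$. If there is no such level, that priority is $0$. So the formula from Lemma~\ref{lem:enc} is satisfiable.

Number the switches $1,\dots,Q$ in order of non-decreasing $l$. Let $Z_0$ be empty and $Z_j=Z_{j-1}\,j\,Z_{j-1}$. Adam names the $2^Q-1$ switches of $Z_Q$ in turn. In any non-empty interval of these stages, the switch $(i,l)$ with the greatest number occurs exactly once. Every other switch $(i,l')$ in the interval has $l'<l$. So one of the threads $2i$ and $2i+1$ has highest priority $2l-1$ in the interval.

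Follow such a path from the root of an ancestor-loop model. Suppose a world occurs twice, in stages $h$ and $h'$. The two occurrences have the same position in their stages, so $h\ne h'$, say $h<h'$. They also record the same announcements. Repeating the cycle forever therefore repeats the instructions of stages $h,\dots,h'-1$ forever. This gives a bad trace, contrary to Property~2.

So the path uses tree edges only, which bounds the depth. This holds however Adam makes his free choices. These choices give at least $2^{2^Q-1}$ different tree paths from the root, which end in different nodes.
\end{proof}

\begin{lemma}\label{lem:recall}
Let $V\ge2$ be a power of two and $K=V^V$. Some satisfiable guarded formula of length $O(V)$ and index $1$ has only ancestor-loop models of feedback and depth at least $K$, and size at least $2^{K-1}$.
\end{lemma}
\begin{proof}
There are $m=5V$ threads. The \emph{markers} are $M_0,\dots,M_{V-1}$. The other threads form two \emph{banks} of $V$ cells, where each cell consists of two threads $A$ and $A'$. For $0\le j<V$ we define two operations on a cell.
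\begin{itemize}
\item \emph{Write $j$}: issue $A:=_0M_j$ and $A':=_0M_{V-1-j}$.
\item \emph{Read $j$}: issue $M_j\Leftarrow_0A$ and $M_{V-1-j}\Leftarrow_0A'$, and then $M_{i-1}\Leftarrow_1M_i$ for $i=V-1,\dots,1$ in this order.
\end{itemize}
The stages work on the two banks alternately. For each cell of the current bank in turn, Eve announces a value, which is read. Adam then announces a value, which is written. The controller counts rounds modulo the length of two stages, so each world has a \emph{phase} in this cycle. Eve \emph{lies} if her value is not the last one written to the cell, or is not $0$ if none has been written.

\medskip\noindent\textbf{Eve wins if she never lies.}
Give $M_j$ rank $j$. If a cell holds $j$, give $A$ rank $j$ and $A'$ rank $V-1-j$, updating each when it is overwritten. No link increases the rank, and links of priority $1$ decrease it. So no trace is bad, and the formula from Lemma~\ref{lem:enc} is satisfiable.

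\medskip\noindent\textbf{Eve loses if she lies infinitely often.}
Suppose $j$ is written and $j'\ne j$ is read from the same cell two stages later. Using $A$ if $j'>j$, and $A'$ otherwise, a trace passes from some marker $M_i$ to a marker $M_{i'}$ with $i'>i$. It can then return to $M_i$ by links of priority $1$. Infinitely many lies give infinitely many such excursions from one marker, in disjoint intervals of time. A trace can wait at a marker indefinitely, so these excursions combine into a bad trace.

\medskip\noindent\textbf{Worlds determine vectors.}
Take an ancestor-loop model and a strongly connected component $U$ which no edge leaves. Let $u$ be a node of least depth in $U$. Then $U$ is the subtree of $u$.

On any path in $U$ through three whole stages, the vector which Eve announces in the third equals the vector which Adam wrote in the first. Otherwise some infinite path would repeat this stretch infinitely often, contrary to Property~2.

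For $w\in U$, take a path in $U$ which runs through a whole stage and ends at $w$ in the next stage. Let $\val(w)$ be the vector which Adam writes in the whole stage. This does not depend on the path. Indeed, two such paths can be given the same continuation, on which Eve announces a single vector in the stage after that of $w$. So on any path in $U$, all worlds of one stage have the same value of $\val$. Adam can choose it freely among $K$ vectors during the preceding stage.

\medskip\noindent\textbf{Feedback and depth.}
Suppose the feedback is below $K$. Adam walks from $u$. Let stage $0$ be the possibly incomplete stage containing $u$, and for $i\ge1$ let $w_i$ be the first world of stage $i$. Fewer than $K$ ancestors of $w_i$ are targets of back edges from the subtree of $w_i$, and all of them lie in $U$. In stage $i$ Adam writes a vector which differs from their values.

Consider the first back edge on this walk. Its target is an earlier world of the walk, now revisited in the same phase. So the edge enters some stage $i+1$ with $i\ge1$, and the earlier visit was in stage $i-1$ or before. The target is therefore an ancestor of $w_i$, and the source lies in the subtree of $w_i$. But the value of the target is the vector written in stage $i$, which Adam has excluded.

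Hence the walk descends forever in a finite tree, a contradiction. So the feedback is at least $K$, and so is the depth.

\medskip\noindent\textbf{Size.}
Adam walks from $u$ again. In each stage $i$ with $1\le i\le K-1$, he writes a vector which differs from the values of stages $0,\dots,i-1$. Up to the end of stage $K-1$, any two worlds on the walk then differ in phase or in value. So the walk uses tree edges only, however he makes his free choices. This gives at least $2^{K-1}$ different tree paths from $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For $\varphi_1$, apply Lemma~\ref{lem:recall} with a power of two $V=\Theta(n)$ small enough that the length is at most $n$. Then $\log K=\Omega(n\log n)$, and a formula of index $1$ also has index $k$.

If $k\le\log n$, then $nk+n\log n\le2n\log n$, and we take $\varphi_2=\varphi_1$. Otherwise $k\ge2$ for large $n$. Apply Lemma~\ref{lem:switch} with an even $m=\Theta(n)$ small enough that the length is at most $n$, and with $\min(k,m)$ in place of $k$. Then $Q=\Omega(nk)$, and $nk+n\log n\le2nk$.
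\end{proof}

\end{document}
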